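\documentclass[12pt]{amsart}

\usepackage[textheight=23.5cm, left=2cm, right=2cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true, allcolors=blue, citecolor=red]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{question}[theorem]{Question}

\newcommand\norm[1]{\lVert#1\rVert}
\newcommand\ip[2]{\langle#1,#2\rangle}
\renewcommand{\Pr}{\mathrm{P}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Tcal}{\mathcal{T}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Cx}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}

\begin{document}

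\title[A criterion for the weak law of large numbers]{A criterion for the weak law of large numbers \\ for generalized quantum channels, \\ and its failure in the trace class}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study compositions $W_n(t)=T_1(t/n)\ldots T_n(t/n)$ of i.i.d.\ random strongly continuous semigroups in a Schatten class $\Tcal_p$, with no assumptions on the domains or moments of their generators.
For $1<p<\infty$ and $\norm{T_i(t)}\leq e^{ct}$, we prove that $W_n$ converges strongly in probability to a non-random semigroup if and only if the means $\E W_n$ converge to it, the orbits are tight, and an analogue of the Kolmogorov--Feller tail condition holds.
For quantum channels which are unital or have a common faithful invariant state, the criterion holds in the trace norm and tightness is automatic.
If there is such a state and $T_i$ takes finitely many values, then always $W_n-\E W_n\to0$.
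For $p=1$ the criterion is false in general. We construct two quantum dynamical semigroups, chosen by a fair coin, for which the means converge, while the compositions converge in distribution to a random channel driven by a Brownian motion.
\end{abstract}

\maketitle
\thispagestyle{empty}

\tableofcontents

\section{Introduction}

Limit theorems for products of independent random operators go back to \cite{Furstenberg, Skorokhod} and earlier.
For random semigroups, the role of the arithmetic mean is played by the composition $e^{A_1t/n}\ldots e^{A_nt/n}$, and the law of large numbers (LLN) says that this composition is close to its expected value.
Such compositions appear in random evolutions \cite{Kurtz}, in random quantization \cite{OSS16, GOSS21}, and in randomized simulation of quantum systems \cite{CHKT}.

For bounded generators the problem is now solved.
The LLN for quantum dynamical semigroups was studied in \cite{GOSS22}.
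Dzhenzher and Sakbaev \cite{DS} considered discrete random operators in the Schatten classes $\Tcal_p$, $1\leq p\leq2$, which they called pre-channels. They obtained convergence in the norm of $\Tcal_2$ and conjectured convergence in the norm of $\Tcal_p$.
Later they treated uniformly smooth spaces \cite{DS-smooth}. Komagorov \cite{Komagorov} proved the strong LLN for Bochner integrable bounded generators in every Banach space, which covers the conjecture.
So for bounded generators the value of $p$ does not matter.

The generators of quantum theory are usually unbounded, and here less is known.
Sufficient conditions for the LLN are given by Kurtz \cite{Kurtz} and in \cite{S16, OSS19, GOSS21, DS-unb}. Examples of its violation are given in \cite{S16, OSS19}.
The standard approach needs a common dense domain on which the generators can be averaged.
This is far from necessary. Product formulas may converge when there is no common domain \cite{Chernoff}, and already the weak LLN for real variables does not need an expected value. By the Kolmogorov--Feller theorem \cite[\S VII.7]{Feller}, the averages of i.i.d.\ copies of $\xi$ concentrate near constants if and only if
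\begin{equation}\label{eq:KF}
    a\Pr\{|\xi|>a\}\to0\quad\text{as } a\to\infty.
\end{equation}

In this paper we find a non-commutative form of this theorem, and show that for unbounded generators the value of $p$ does matter.
For semigroups with $\norm{T(t)}\leq e^{ct}$ in $\Tcal_p$, $1<p<\infty$, we give necessary and sufficient conditions for convergence in probability to a non-random semigroup (Theorem~\ref{t:pre}).
For quantum channels which satisfy such a bound for some $p>1$, or have a common faithful invariant state, only two conditions remain, and the convergence is in the trace norm (Theorem~\ref{t:channels}). These conditions are an analogue of \eqref{eq:KF} and the convergence of the expected values.
We also show that a random semigroup of channels with finitely many values and a common faithful invariant state always satisfies the LLN in the sense of \cite[Definition~9]{GOSS21}. No convergence of the expected values is assumed here.

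For $p=1$ the criterion fails, even for two semigroups of quantum channels (Theorem~\ref{t:brown}).
In our example the compositions do have a limit in distribution in the trace norm, but the limit contains a Brownian motion.
Diffusion limits of random semigroups are familiar when $n$ factors act for time $n^{-1/2}$ each \cite{Watkins}. Here each factor acts for time $t/n$.

We use martingale decompositions together with the geometry of Schatten classes, as is done for random product formulas in \cite{CHKT}.
The main difference is that, instead of looking for a common domain, we approximate a vector by a \emph{random} vector from the domain of the random generator.
To dispense with the convergence of the expected values, we use an estimate for normalized Cauchy transforms.

The results are stated in \S\ref{s:main}, and \S\ref{s:lemmas} contains auxiliary lemmas.
Theorems~\ref{t:pre}, \ref{t:channels} and~\ref{t:brown} are proved in \S\ref{s:pre}, \S\ref{s:channels} and \S\ref{s:brown}, respectively.

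\section{Background and statements}\label{s:main}

\subsection*{Topology}

Let $\Tcal_p$, $1\leq p<\infty$, be the Schatten class over a separable complex Hilbert space $\Hcal$, with the norm $\norm{\cdot}_p$. We omit the index when it is clear.
Adjoints are taken with respect to the pairing $\ip yx:=\tr y^*x$, and $q$ is the exponent conjugate to $p$.
Fix an orthonormal basis of $\Hcal$. Let $P_d$ be the projection onto the span of its first $d$ vectors, and put $\Pi_dx:=P_dxP_d$.
The operators $\Pi_d$ are contractions of finite rank which converge strongly to the identity in every $\Tcal_p$.

A \textbf{\emph{state}} is a positive operator of trace one. It is \textbf{\emph{faithful}} if it is injective.
A \textbf{\emph{quantum dynamical semigroup}} is a strongly continuous semigroup of completely positive trace-preserving maps (channels) in $\Tcal_1$.

\subsection*{Probability}

The probability space is arbitrary.
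A random operator $Z$ is an operator-valued function such that $Zx$ is measurable for every $x$. Its expected value is given by the Bochner integrals $(\E Z)x:=\E(Zx)$.
For random operator-valued functions of $t\geq0$ we write \textbf{\emph{$Z_n\to Z$ in $\Tcal_p$}} if
\[
    \lim_{n\to\infty}\ \sup_{t\in[0,b]}\E\norm{(Z_n(t)-Z(t))x}_p=0\quad\text{for all } x\in\Tcal_p,\ b>0.
\]
Our operators are uniformly bounded on segments, so this is strong convergence in probability. Note that the supremum stands outside the expected value.

\subsection*{Semigroups}

A \textbf{\emph{random semigroup}} is a family of random operators $T(t)$ which is a strongly continuous semigroup for every outcome.
Let $T,T_1,T_2,\ldots$ be i.i.d.\ random semigroups, and put
\[
    W_n(t):=T_1(t/n)\ldots T_n(t/n),\qquad\text{so that}\quad \E W_n(t)=(\E T(t/n))^n.
\]
The letter $S$ always denotes a non-random strongly continuous semigroup in the space under consideration.
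We use the following conditions \emph{in $\Tcal_p$}, where $x\in\Tcal_p$ and $\eps,b>0$ are arbitrary:
\begin{gather}
    \Pr\{\norm{T(\tau)x-x}_p>\eps\}=o(\tau)\quad\text{as }\tau\to0; \tag{Tail}\label{Tail}\\
    \E W_n\to S; \tag{Mean}\label{Mean}\\
    \lim_{d\to\infty}\ \sup_{n}\sup_{t\in[0,b]}\E\norm{(1-\Pi_d)W_n(t)x}_p=0. \tag{Tight}\label{Tight}
\end{gather}
Condition \eqref{Tail} holds automatically if $T$ takes finitely many values.
Condition \eqref{Mean} concerns only the non-random function $\E T$. It says that $S$ is the generalized expectation of $T$ in the sense of \cite{OSS16, GOSS21}.
Condition \eqref{Tight} is the uniform tightness of the bounded random elements $W_n(t)x$.

For a random quantum dynamical semigroup we consider two hypotheses. In them $c\geq0$, $\sigma$ and $p$ are non-random, and the inequalities hold for all $t\geq0$ and all outcomes:
\begin{gather}
    T(t)\sigma\leq e^{ct}\sigma\quad\text{for some faithful state }\sigma; \tag{H1}\label{H1}\\
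    \norm{T(t)x}_p\leq e^{ct}\norm{x}_p\quad\text{for some }1<p<\infty\text{ and all }x\in\Tcal_1. \tag{H2}\label{H2}
\end{gather}
The first holds if there is a common faithful invariant state, for example a Gibbs state.
By interpolation, the second holds for channels which do not increase the operator norm. These include unital channels, and in particular the dynamics generated by any random Hamiltonian.

\begin{theorem}[Main result; proved in \S\ref{s:channels}]\label{t:channels}
    Let $T$ be a random quantum dynamical semigroup.
    \begin{enumerate}
        \item[(a)] Assume \eqref{H1}. If \eqref{Tail} holds in $\Tcal_1$, in particular if $T$ takes finitely many values, then $W_n-\E W_n\to0$ in $\Tcal_1$.
        \item[(b)] Assume \eqref{H1} or \eqref{H2}. Then $W_n\to S$ in $\Tcal_1$ if and only if \eqref{Tail} and \eqref{Mean} hold in $\Tcal_1$.
    \end{enumerate}
\end{theorem}

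We deduce this from a theorem on pre-channels, in which there is no positivity.

\begin{theorem}[Pre-channels; proved in \S\ref{s:pre}]\label{t:pre}
    Let $1<p<\infty$. Let $T$ be a random semigroup in $\Tcal_p$ such that $\norm{T(t)}\leq e^{ct}$ for a non-random $c$.
    \begin{enumerate}
        \item[(a)] If $p=2$, then \eqref{Tail} and \eqref{Tight} imply that $W_n-\E W_n\to0$ in $\Tcal_2$.
        \item[(b)] We have $W_n\to S$ in $\Tcal_p$ if and only if \eqref{Tail}, \eqref{Mean} and \eqref{Tight} hold in $\Tcal_p$.
    \end{enumerate}
\end{theorem}

For an orthogonal projection $Q$ denote $U(\phi)x:=e^{i\phi Q}xe^{-i\phi Q}$.
Take $Q$ of rank one in $\Cx^2$ and $T(t)=U(t\xi)$ with a real random variable $\xi$. Then \eqref{Tail} is equivalent to \eqref{eq:KF}; see \eqref{eq:exit} below.
This example also shows that the convergence in our theorems cannot be improved to almost sure convergence uniform on segments, since that would force $\E|\xi|<\infty$.

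Every channel satisfies the inequality in \eqref{H2} with $p=1$.
The next theorem shows that this is not enough: the hypotheses of Theorem~\ref{t:channels} cannot be dropped, and Theorem~\ref{t:pre}(b) is false for $p=1$.
Let $\eps_1,\eps_2,\ldots$ be independent fair signs, let $\Sigma_n:=\eps_1+\ldots+\eps_n$, and let $B_t$ be a standard Brownian motion.

\begin{theorem}[Brownian limit; proved in \S\ref{s:brown}]\label{t:brown}
    Let $\dim\Hcal=\infty$. There exist quantum dynamical semigroups $T^+,T^-,R$ and an orthogonal projection $Q$ such that for $T_i:=T^{\eps_i}$
    \begin{equation}\label{eq:brown}
        W_n(t)-U\bigl(\sqrt{t/n}\,\Sigma_n\bigr)R(t)\to0\quad\text{in }\Tcal_1.
    \end{equation}
    Conditions \eqref{Tail}, \eqref{Mean} and \eqref{Tight} hold in $\Tcal_1$, with the quantum dynamical semigroup $S(t)=\E U(B_t)R(t)$.
    For every $x\in\Tcal_1$ the elements $W_n(t)x$ converge in distribution to $U(B_t)R(t)x$. For some state $x$ and all small $t>0$ this limit is not almost surely constant.
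\end{theorem}

Our proof of Theorem~\ref{t:pre}(a) relies on the Hilbert structure, so we leave the following open.

\begin{question}
    Does Theorem~\ref{t:pre}(a) hold for all $1<p<\infty$?
\end{question}

\section{Auxiliary lemmas}\label{s:lemmas}

The three conditions and the conclusions of Theorem~\ref{t:pre} do not change if we multiply $T(t)$ and $S(t)$ by $e^{-ct}$.
So in this section and the next one, $T$ is a random semigroup of contractions in $\Tcal_p$, $1<p<\infty$.
For a step $0<\tau\leq1/2$ denote
\[
    F:=\E T(\tau),\qquad \Delta:=T(\tau)-F,\qquad \Delta_k:=T_k(\tau)-F,\qquad V_k:=T_1(\tau)\ldots T_k(\tau),\qquad V_0:=1.
\]

Recall \cite{BCL} that $\Tcal_r$ is uniformly convex for $1<r<\infty$, and that for $1<r\leq2$
\begin{equation}\label{eq:BCL}
    \norm{x+y}_r^2+\norm{x-y}_r^2\geq2\norm{x}_r^2+2(r-1)\norm{y}_r^2.
\end{equation}
The first two lemmas are standard consequences of these facts.

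\begin{lemma}[Convexity]\label{l:convex}
    Let $\xi$ be a bounded random element of $\Tcal_r$, $1<r\leq2$. Then
    \[
        \norm{\E\xi}^2+(r-1)\E\norm{\xi-\E\xi}^2\leq\E\norm{\xi}^2.
    \]
\end{lemma}
\begin{proof}
    By \eqref{eq:BCL} the function $t\mapsto\norm{x+ty}^2-(r-1)t^2\norm y^2$ is convex.
    Hence $\norm{x+y}^2\geq\norm x^2+\varphi(y)+(r-1)\norm y^2$, where the real-linear functional $\varphi$ is a subgradient of $\norm\cdot^2$ at $x$.
    Put $x=\E\xi$ and $y=\xi-\E\xi$, and take expected values.
\end{proof}

Call unit vectors $v\in\Tcal_p$ and $y\in\Tcal_q$ \emph{dual} if $\ip yv=1$. Every unit vector of either space has a dual one.

\begin{lemma}[Duality]\label{l:dual}
    For any $\eps>0$ there is $\delta>0$ with the following property.
    If $v,y$ are dual and $G$ is a contraction with $\re\ip y{Gv}>1-\delta$, then $\norm{Gv-v}\leq\eps$ and $\norm{G^*y-y}\leq\eps$.
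    In particular, $T^*$ is a random semigroup in $\Tcal_q$, and it satisfies \eqref{Tail} if $T$ does.
\end{lemma}
\begin{proof}
    Both $\norm{Gv+v}$ and $\norm{G^*y+y}$ exceed $2-\delta$, so the first claim follows from uniform convexity.
    Hence $\norm{T(\tau)^*y-y}>\eps$ implies $\norm{T(\tau)v-v}\geq\delta$. This gives strong continuity and \eqref{Tail} for $T^*$.
    The element $T(t)^*y$ is weakly measurable, so it is measurable since $\Tcal_q$ is separable.
\end{proof}

The next lemma replaces the truncation in the classical proof of the weak LLN.

\begin{lemma}[Regularization]\label{l:reg}
    Assume \eqref{Tail}. Let $\norm v\leq1$ and $\eta>0$.
    There is a random vector $\tilde v$, which is a function of $T$ and does not depend on $\tau$, such that
    \[
        \norm{\tilde v}\leq1,\qquad\norm{\tilde v-v}\leq\eta,\qquad\E\norm{(T(\tau)-1)\tilde v}^2=o(\tau).
    \]
\end{lemma}
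\begin{proof}
    Let $s:=\min(1,\inf\{r:\norm{T(r)v-v}>\eta\})>0$, and let $\tilde v:=\frac1s\int_0^sT(r)v\,dr$.
    The first two properties are clear, and $\norm{(T(\tau)-1)\tilde v}\leq2\min(1,\tau/s)$.

    If $s<\tau$, then $\norm{T(r)v-v}>\eta$ for some $r<\tau$. For every $a\in[0,\tau]$
    \[
        \norm{T(r)v-v}\leq\norm{T(a)v-v}+\norm{T(a+r)v-v}.
    \]
    So the set of $a\in[0,2\tau]$ with $\norm{T(a)v-v}>\eta/2$ has measure at least $\tau/2$. By Fubini's theorem
    \begin{equation}\label{eq:exit}
        \Pr\{s<\tau\}\leq\frac2\tau\int_0^{2\tau}\Pr\{\norm{T(a)v-v}>\eta/2\}\,da=o(\tau).
    \end{equation}
    Thus $h(a):=\Pr\{s<a\}/a$ is bounded on $(0,\infty)$ and tends to zero as $a\to0$. By dominated convergence
    \[
        \E\min(1,\tau/s)^2=\int_0^12a\Pr\{s<\tau/a\}\,da=2\tau\int_0^1h(\tau/a)\,da=o(\tau).\qedhere
    \]
\end{proof}

The last two lemmas are needed only for Theorem~\ref{t:pre}(a).
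We write $\oint$ for the average over the circle $\zeta=re^{i\phi}$, $|\phi|\leq\pi$, where $0<r<1$.
The following is an operator form of Aleksandrov's $L^2$ bound for the normalized Cauchy transform (see \cite{CMR}). We give a direct proof.

\begin{lemma}[Ratio]\label{l:ratio}
    Let $F$ be a contraction in a Hilbert space, and let $\norm y=1$. Put $R_\zeta:=(1-\zeta F)^{-1}$ and $m:=\ip y{R_\zeta y}$.
    Then $\re m\geq1/2$, and for every vector $g$
    \[
        \oint\frac{|\ip y{R_\zeta g}|^2}{|m|^2}\re m\leq4\norm g^2.
    \]
\end{lemma}
\begin{proof}
    For $|\zeta|<1$ and any $f$ we have
    \[
        2\re\ip f{R_\zeta f}-\norm f^2=\norm{R_\zeta f}^2-\norm{\zeta FR_\zeta f}^2\geq0.
    \]
    So $\re m\geq1/2$, and $|f|_\zeta:=(\re\ip f{R_\zeta f})^{1/2}$ is a norm.
    Put $a:=\ip y{R_\zeta g}/m$ and $h:=g-ay$.
    Since $\ip y{R_\zeta h}=0$, the function
    $\ip h{R_\zeta h}=\ip g{R_\zeta g}-a\ip g{R_\zeta y}$
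    is holomorphic in the unit disc.
    By the mean value property, $\oint|h|_\zeta^2=\norm g^2-|\ip yg|^2$ and $\oint|g|_\zeta^2=\norm g^2$.
    It remains to note that $|a|^2\re m=|ay|_\zeta^2\leq2|g|_\zeta^2+2|h|_\zeta^2$.
\end{proof}

\begin{lemma}[Square function]\label{l:square}
    Let $p=2$ and assume \eqref{Tail}. Then for all $y,v\in\Tcal_2$
    \[
        \lim_{\tau\to0}\sum_{k=0}^\infty(1-\tau)^k\E|\ip y{F^k\Delta v}|^2=0.
    \]
\end{lemma}
\begin{proof}
    We may assume that $\norm y=\norm v=1$. Use the notation of Lemma~\ref{l:ratio} with $r:=\sqrt{1-\tau}$, and put $u:=R_\zeta^*y$.
    By Parseval's identity the sum equals $\oint\E|\ip u{\Delta v}|^2$.
    Since $\bar\zeta F^*u=u-y$, we have
    \[
        w:=\norm u^2-r^2\norm{F^*u}^2=2\re m-1.
    \]
    It follows that
    \begin{equation}\label{eq:w}
        \E\norm{\Delta^*u}^2\leq\norm u^2-\norm{F^*u}^2\leq w,\qquad\tau\norm u^2\leq w,\qquad\oint w=1.
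    \end{equation}
    Also $\oint w\cos\phi=r\re\ip y{Fy}\to1$. So the probability measure $w\,d\phi/2\pi$ concentrates at $\phi=0$ as $\tau\to0$.

    Fix $0<\eta<1$, and take $\tilde v,\tilde y$ from Lemma~\ref{l:reg} (Regularization).
    Let $\tau$ be so small that $\E\norm{(T(\tau)-1)\tilde g}^2\leq\eta^2\tau$ for $g\in\{v,y\}$.
    Put $\alpha:=1-\zeta^{-1}$. Since $\ip u{F\tilde g}=\zeta^{-1}\ip{u-y}{\tilde g}$, we have
    \[
        \ip u{\Delta g}-\alpha\ip u{\tilde g}=\ip{\Delta^*u}{g-\tilde g}+\ip u{(T(\tau)-1)\tilde g}+\zeta^{-1}\ip y{\tilde g}.
    \]
    Hence by \eqref{eq:w}
    \begin{equation}\label{eq:err}
        \bigl(\E|\ip u{\Delta g}-\alpha\ip u{\tilde g}|^2\bigr)^{1/2}\leq\beta:=2\eta\sqrt w+2.
    \end{equation}
    Since $\E\Delta=0$, the case $g=y$ gives $|\alpha\ip u{\E\tilde y}|\leq\beta$.

    Let $\Gamma$ be the set of points of the circle at which
    \[
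        |\phi|\leq\eta^2,\qquad|\ip u{\E\tilde y-y}|\leq|m|/2,\qquad\E|\ip u{\tilde v}|^2\leq|m|^2/\eta.
    \]
    Apply Lemma~\ref{l:ratio} (Ratio) to $\E\tilde y-y$ and to each value of $\tilde v$. Since $w\leq2\re m$, Markov's inequality shows that the complement of $\Gamma$ has measure at most $o(1)+32\eta^2+8\eta$ with respect to $w\,d\phi/2\pi$.
    On this complement we use the bound $\E|\ip u{\Delta v}|^2\leq w$.

    On $\Gamma$ we have $|\alpha m|\leq2\beta$, because $\ip uy=m$. So \eqref{eq:err} with $g=v$ gives
    \[
        \E|\ip u{\Delta v}|^2\leq(\beta+2\beta/\sqrt\eta)^2\leq9\beta^2/\eta\leq72(\eta w+1/\eta).
    \]
    The integral of the right-hand side over $\Gamma$ with respect to $d\phi/2\pi$ is at most $144\eta$.
    Thus the upper limit of our sum is at most $184\eta$, and $\eta$ is arbitrary.
\end{proof}

\section{Proof of Theorem~\ref{t:pre}}\label{s:pre}

Each function $t\mapsto\E W_n(t)v$ is continuous, and $F^k=\E W_k(k\tau)$. So \eqref{Mean} implies that for all $v$ and $b$
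\begin{equation}\label{eq:equi}
    \{F^kv:\ \tau>0,\ k\tau\leq b\}\text{ is precompact},\qquad\lim_{s\to0}\ \sup_{k\tau\leq s}\norm{F^kv-v}=0.
\end{equation}

\subsection*{Necessity}

Let $W_n\to S$. Then \eqref{Mean} is clear.
The set $\{S(t)x:t\leq b\}$ is compact, which gives the estimate in \eqref{Tight} for all large $n$. Each of the remaining $n$ is handled by the compactness of $\{W_n(t)x:t\leq b\}$ and dominated convergence.

Suppose that \eqref{Tail} fails for a unit vector $v$ and some $\eps>0$.
Then along a sequence $\tau\to0$ the events $\Omega_k:=\{\norm{T_k(\tau)v-v}>\eps\}$ have probability $\beta\geq c_0\tau$, where $c_0>0$.
Let $y$ be dual to $v$, and take $\delta$ from Lemma~\ref{l:dual} (Duality).
The contraction $G:=\E(T_1(\tau)\mid\Omega_1)$ satisfies $\re\ip y{Gv}\leq1-\delta$.
By \eqref{eq:equi} and the same lemma there is $s>0$ such that
\[
    \norm{F^kv-v}\leq\delta/4\quad\text{and}\quad\norm{F^{*k}y-y}\leq\delta/4\quad\text{whenever }k\tau\leq s.
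\]
Put $n:=\lfloor s/\tau\rfloor$ and $Z:=\frac1{n\beta}\sum_{k=1}^n\mathbf 1_{\Omega_k}$.
Then $\E Z=1$, and $\E Z^2\leq1+1/(n\beta)$ is bounded.
Since $\E\norm{V_nv-F^nv}^2\to0$, the Cauchy--Schwarz inequality gives $\E(ZV_nv)-F^nv\to0$.
On the other hand, $\re\ip y{F^nv}\geq1-\delta/4$, while
\[
    \re\ip y{\E(ZV_nv)}=\frac1n\sum_{k=1}^n\re\ip{F^{*(k-1)}y}{GF^{n-k}v}\leq1-\delta/2.
\]
This is a contradiction.

\subsection*{Sufficiency: reduction to variances}

Fix $b>0$ and put $N:=\lceil b/\tau\rceil$.
By \eqref{Tight} it is enough to control $\Pi_d(W_n(t)-\E W_n(t))x$ for each $d$. So it suffices to prove that for unit vectors $x\in\Tcal_p$ and $y\in\Tcal_q$
\begin{equation}\label{eq:goal}
    \lim_{\tau\to0}\ \max_{n\leq N}\var\ip y{V_nx}=0.
\end{equation}
Since we deal with contractions, \eqref{Tight} also holds for second moments, and uniformly for $x$ in a compact set.

In part (b) we use the following smoothing. For $s>0$ put $L:=\lceil s/\tau\rceil$ and $K:=\frac1L\sum_{l<L}F^l$.
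This is a contraction which commutes with $F$, and
\begin{equation}\label{eq:K}
    (F-1)K=(F^L-1)/L,\qquad\norm{(F-1)K}\leq2\tau/s.
\end{equation}
By \eqref{eq:equi}, $K\to1$ strongly as $s\to0$, uniformly in $\tau$.
Hence $\norm{V_n(K-1)x}$ and, by \eqref{Tight}, $\E\norm{(K-1)V_nx}^2$ tend to zero as $s\to0$, uniformly in $\tau$ and $n\leq N$.
So we may fix $s$ and replace either $y$ by $K^*y$ or $x$ by $Kx$ in \eqref{eq:goal}.
Below $C$ denotes constants depending only on $p$, $b$ and $s$.

\subsection*{Sufficiency for $p\geq2$}

Let $\norm{y'}_q\leq1$ and $z_k:=\Delta^*F^{*k}y'$.
Lemma~\ref{l:convex} (Convexity) in $\Tcal_q$ gives
\[
    (q-1)\E\norm{z_k}^2\leq\norm{F^{*k}y'}^2-\norm{F^{*(k+1)}y'}^2.
\]
Hence $\sum_k\E\norm{z_k}^2\leq1/(q-1)$. The terms of the decomposition
\[
    \ip{y'}{(V_n-F^n)x}=\sum_{k=1}^n\ip{\Delta_k^*F^{*(k-1)}y'}{T_{k+1}(\tau)\ldots T_n(\tau)x}
\]
are orthogonal, and in each of them the two arguments are independent. Therefore
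\[
    \max_{n\leq N}\var\ip{y'}{V_nx}\leq2\sum_{k<N}\E\norm{\Pi_dz_k}^2+\frac2{q-1}\max_{k\leq N}\E\norm{(1-\Pi_d)V_kx}^2.
\]
By \eqref{Tight} the last term is small for large $d$, uniformly in $\tau$.
Since $\Pi_d$ has finite rank, it remains to show that for every unit $v\in\Tcal_p$
\begin{equation}\label{eq:first}
    \lim_{\tau\to0}\sum_{k<N}\E|\ip{y'}{F^k\Delta v}|^2=0.
\end{equation}

For $p=2$ and $y'=y$ this follows from Lemma~\ref{l:square} (Square function), because $(1-\tau)^k\geq e^{-2b}$ for $k<N$. This proves part (a).

In part (b) take $y'=K^*y$, and take $\tilde v$ from Lemma~\ref{l:reg} (Regularization). Then
\[
    \ip{y'}{F^k\Delta v}=\ip{z_k}{v-\tilde v}+\ip{y'}{F^k(T(\tau)-1)\tilde v}+\ip y{F^kK(1-F)\tilde v}.
\]
By \eqref{eq:K} the sum in \eqref{eq:first} is at most $C\eta^2+N\cdot o(\tau)+CN\tau^2$. Since $\eta$ is arbitrary, \eqref{eq:first} follows.

\subsection*{Sufficiency for $1<p<2$}

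Now we use the opposite martingale decomposition, which gives
\[
    \var\ip y{V_nKx}=\sum_{k<n}\E|\ip y{V_k\Delta KF^{n-k-1}x}|^2.
\]
Here we replaced $\Delta_{k+1}$ by $\Delta$, which is also independent of $V_k$.
By Lemma~\ref{l:convex} (Convexity) and \eqref{eq:K}, for every $v$
\begin{equation}\label{eq:noise}
    (p-1)\E\norm{\Delta Kv}^2\leq\norm{Kv}^2-\norm{FKv}^2\leq C\tau\norm v^2.
\end{equation}
The vectors $F^jx$, $j\leq N$, lie in a compact set independent of $\tau$. By \eqref{eq:noise} we may replace them by the points of a finite net.
So it suffices to prove that for a fixed unit vector $v$
\begin{equation}\label{eq:ak}
    \lim_{\tau\to0}\frac1N\sum_{k<N}a_k=0,\qquad\text{where}\quad a_k:=\E|\ip y{V_k\xi}|^2,\quad\xi:=\tau^{-1/2}\Delta Kv.
\end{equation}
We have $\E\norm\xi^2\leq C$, and so $a_k\leq C$. We need two more properties of $\xi$.

First, for every $d$
\begin{equation}\label{eq:weak}
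    \lim_{\beta\to0}\ \limsup_{\tau\to0}\ \max_{l\leq\beta N}\E\norm{\Pi_dV_l\xi}^2=0.
\end{equation}
Indeed, let $g\in\Tcal_q$ be a unit vector. By Lemma~\ref{l:dual} (Duality) we may apply Lemma~\ref{l:reg} (Regularization) to $T^*$ and $g$. We get
\[
    \ip g\xi=\ip{g-\tilde g}\xi+\tau^{-1/2}\ip{(T(\tau)^*-1)\tilde g}{Kv}+\tau^{-1/2}\ip{\tilde g}{(1-F)Kv}.
\]
So $\E|\ip g\xi|^2\leq C\eta^2+o(1)$ for every $\eta$, that is, $\E|\ip g\xi|^2\to0$.
Let $f$ be dual to $g$. The non-negative variable $1-\re\ip g{V_lf}$ has expected value at most $\norm{F^lf-f}$.
By \eqref{eq:equi} and Lemma~\ref{l:dual}, $\E\norm{V_l^*g-g}^2\to0$ as $l\tau\to0$.
Now \eqref{eq:weak} follows from the inequality
$\E|\ip g{V_l\xi}|^2\leq2\E|\ip g\xi|^2+C\E\norm{V_l^*g-g}^2$.

Second, there are numbers $\delta_d\to0$, independent of $\tau$, such that
\begin{equation}\label{eq:flat}
    \frac1N\sum_{k<N}\E\norm{(1-\Pi_d)V_k\xi}^2\leq\delta_d.
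\end{equation}
Indeed, by \eqref{eq:K}
\[
    M:=\sum_{k<N}V_k\Delta_{k+1}Kv=V_NKv-Kv-\frac1L\sum_{k<N}V_k(F^Lv-v).
\]
Here $N/L\leq C$, and $Kv$ and $F^Lv$ lie in a compact set independent of $\tau$.
So \eqref{Tight} gives $\E\norm{(1-\Pi_d)M}^2\to0$ as $d\to\infty$, uniformly in $\tau$.
The terms defining $M$ are martingale differences. Applying Lemma~\ref{l:convex} conditionally at each step, we obtain
\[
    (p-1)\tau\sum_{k<N}\E\norm{(1-\Pi_d)V_k\xi}^2\leq\E\norm{(1-\Pi_d)M}^2,
\]
which proves \eqref{eq:flat}.

Now take any sequence $\tau\to0$. Let $k$ be uniform on $\{0,\ldots,N-1\}$ and independent of the semigroups, and put $u:=V_k^*y$.
The unit ball of $\Tcal_q$ is compact and metrizable in the weak topology. Passing to a subsequence, we may assume that $u$ converges in distribution in this topology to some $u_\infty$.
For $d'>d$ the function $\norm{(\Pi_{d'}-\Pi_d)\,\cdot\,}$ is weakly continuous, so
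\[
    \lim_{\tau\to0}\E\norm{(\Pi_{d'}-\Pi_d)u}^2\leq\E\norm{(1-\Pi_d)u_\infty}^2.
\]
Fix $0<\beta<1$. Let $l$ be uniform on $\{0,\ldots,\lceil\beta N\rceil-1\}$ and independent of everything else. Let $\xi'$ be a copy of $V_l\xi$ independent of $u$.
Then $\E a_{k+l}=\E|\ip u{\xi'}|^2$ and $|\E a_k-\E a_{k+l}|\leq C\beta$. Write
\[
    \ip u{\xi'}=\ip{(\Pi_{d'}-\Pi_d)u}{\xi'}+\ip u{\Pi_d\xi'}+\ip u{(1-\Pi_{d'})\xi'}.
\]
By independence and \eqref{eq:flat},
\[
    \limsup_{\tau\to0}\E a_k\leq C\Bigl(\E\norm{(1-\Pi_d)u_\infty}^2+\beta+\limsup_{\tau\to0}\E\norm{\Pi_d\xi'}^2+\delta_{d'}/\beta\Bigr).
\]
Let $d'\to\infty$, then $\beta\to0$ using \eqref{eq:weak}, and then $d\to\infty$. We get $\E a_k\to0$ along the subsequence.
Since the initial sequence was arbitrary, \eqref{eq:ak} holds, and the theorem is proved. \qed

\section{Proof of Theorem~\ref{t:channels}}\label{s:channels}

By uniform boundedness, each of our conditions and convergences needs to be checked only for $x$ in a set with dense linear span.

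\subsection*{The case of \eqref{H1}}

Choose the basis of $\Hcal$ so that $\sigma$ is diagonal, with entries $\sigma_i>0$.
Let $Y$ be the Hilbert space of matrices with
\[
    \norm x_Y^2:=\sum_{i,j}\frac{2|x_{ij}|^2}{\sigma_i+\sigma_j}<\infty.
\]
Rescaling the entries identifies $Y$ with $\Tcal_2$ and commutes with $\Pi_d$, so Theorem~\ref{t:pre} applies in $Y$.
For bounded self-adjoint $y$ we have $\tr\sigma y^2=\sum_{i,j}\frac{\sigma_i+\sigma_j}2|y_{ij}|^2$. Hence for self-adjoint $x\in\Tcal_1$
\begin{equation}\label{eq:Y}
    \norm x_Y=\sup\{\tr xy:\ y=y^*\text{ is bounded},\ \tr\sigma y^2\leq1\}\geq\norm x_1.
\end{equation}
Finite matrices are dense in $Y$, and $\norm{x+ix'}_Y^2=\norm x_Y^2+\norm{x'}_Y^2$ for self-adjoint $x,x'$. So $Y$ is continuously embedded in $\Tcal_1$.

The map $T(t)^*$ is positive and unital. Kadison's inequality \cite{Kadison} says that $(T(t)^*y)^2\leq T(t)^*(y^2)$ for $y=y^*$.
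Together with \eqref{H1} this gives $\tr\sigma(T(t)^*y)^2\leq e^{ct}\tr\sigma y^2$.
By \eqref{eq:Y}, $e^{-ct}T(t)$ is a contraction in $Y$. It also preserves the closed convex set
\[
    I:=\{x=x^*:\ -\sigma\leq x\leq\sigma\},
\]
whose linear span contains all finite matrices.

Every $x\in I$ has the form $\sigma^{1/2}a\sigma^{1/2}$ with a self-adjoint contraction $a$.
Since $\sigma_i\sigma_j/(\sigma_i+\sigma_j)\leq\min(\sigma_i,\sigma_j)$, we get
\begin{equation}\label{eq:I}
    \norm{(1-\Pi_d)x}_Y^2\leq4\sum_{i>d}\sigma_i\sum_j|a_{ij}|^2\leq4\sum_{i>d}\sigma_i.
\end{equation}
Thus $I$ is compact in $Y$, and the metrics of $Y$ and $\Tcal_1$ are uniformly equivalent on $I$.
It follows that $e^{-ct}T(t)$ is a random semigroup of contractions in $Y$. By \eqref{eq:I} it satisfies \eqref{Tight} in $Y$.
If \eqref{Mean} holds in $\Tcal_1$, then $e^{-ct}S(t)$ also preserves $I$ and is a strongly continuous semigroup of contractions in $Y$.

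Testing on $x\in I$, we see that each of \eqref{Tail}, \eqref{Mean}, $W_n\to S$ and $W_n-\E W_n\to0$ holds in $Y$ if and only if it holds in $\Tcal_1$.
So (a) and (b) follow from the corresponding parts of Theorem~\ref{t:pre}.

\subsection*{The case of \eqref{H2}}

First we note that \emph{for any random quantum dynamical semigroup, \eqref{Mean} implies \eqref{Tight} in $\Tcal_1$}.
Indeed, for a state $\varrho$ we have $\varrho-\Pi_d\varrho=(1-P_d)\varrho+P_d\varrho(1-P_d)$. By H\"older's inequality the trace norm of this operator is at most $2(\tr(1-P_d)\varrho)^{1/2}$.
So for a state $\rho$
\[
    \E\norm{(1-\Pi_d)W_n(t)\rho}_1\leq2\bigl(\tr(1-P_d)\E W_n(t)\rho\bigr)^{1/2}.
\]
The right-hand side tends to zero uniformly in $n$ and $t\leq b$, because the states $\E W_n(t)\rho$ form a precompact set.

Either side of the equivalence in (b) implies \eqref{Mean} in $\Tcal_1$, so we may assume it.
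Then $S$ also satisfies the inequality in \eqref{H2}. Since $\norm\cdot_p\leq\norm\cdot_1$ and $\Tcal_1$ is dense in $\Tcal_p$, both $T$ and $S$ extend to $\Tcal_p$, and each of our conditions in $\Tcal_1$ implies the same condition in $\Tcal_p$.

If \eqref{Tail} holds in $\Tcal_1$, then $W_n\to S$ in $\Tcal_p$ by Theorem~\ref{t:pre}(b).
The two norms are equivalent on the range of $\Pi_d$, so \eqref{Tight} in $\Tcal_1$ gives $W_n\to S$ in $\Tcal_1$.

Conversely, if $W_n\to S$ in $\Tcal_1$, then \eqref{Tail} holds in $\Tcal_p$ by Theorem~\ref{t:pre}(b).
For a pure state $\rho$, the operator $T(\tau)\rho-\rho$ has trace zero and at most one negative eigenvalue, counted with multiplicity.
Hence $\norm{T(\tau)\rho-\rho}_1\leq2\norm{T(\tau)\rho-\rho}_p$, and \eqref{Tail} holds in $\Tcal_1$. \qed

\section{Proof of Theorem~\ref{t:brown}}\label{s:brown}

We attach to a qubit a sequence of finite-dimensional registers, one for each dyadic range of the step $\tau$.
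A register contains two stopwatches, one running under $T^+$ and the other under $T^-$.
When a stopwatch rings, the register pauses and measures $\tau$ by observing the changes of sign. Then it restarts the stopwatch in a state which makes the qubit rotate with a speed of order $\pm\tau^{-1/2}$.
If the sign never changes, the speed is zero. The states for different speeds are almost equal, and this makes $T^\pm$ strongly continuous.

Let $e_0,e_1$ be the standard basis of $\Cx^2$, and let $Q$ be the projection onto $e_1$. We identify an operator on a tensor factor with its extension by the identity. In this section $C$ denotes absolute constants.

\begin{lemma}[Register]\label{l:register}
    There is $\theta_*>0$ with the following property.
    Let $0<\theta\leq\theta_*$. Let $\lambda$ be a Lipschitz function on $(0,\infty)$ which vanishes outside $[\theta,4\theta]$ and satisfies $0\leq\lambda(\tau)\leq\tau^{-1/2}$.
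    Then there are a finite-dimensional Hilbert space $\Rcal$, a pure state $\pi$ on it, and Lindblad generators
    \[
        A_jx=G_jx+xG_j^*+\sum_\alpha L_{j,\alpha}xL_{j,\alpha}^*,\qquad G_j+G_j^*+\sum_\alpha L_{j,\alpha}^*L_{j,\alpha}=0,\qquad j=\pm1,
    \]
    over $\Cx^2\otimes\Rcal$, whose coefficients commute with $Q$, such that for all pure states $\rho$ on $\Cx^2$, all $t>0$, $n\in\N$ and $\tau=t/n$
    \begin{align}
        \norm{e^{A_jt}(\rho\otimes\pi)-\rho\otimes\pi}_1&\leq C\theta^{1/6},\label{eq:reg1}\\
        \E\norm{e^{A_{\eps_1}\tau}\ldots e^{A_{\eps_n}\tau}(\rho\otimes\pi)-U(\lambda(\tau)\tau\Sigma_n)(\rho\otimes\pi)}_1&\leq C(1+t)\theta^{1/12}.\label{eq:reg2}
    \end{align}
\end{lemma}

\begin{proof}
    Choose $\theta_*<1$ so that $\theta^{-1/2}(3/4)^{\lfloor\theta^{-1/6}/18\rfloor}\leq\theta/3$ for $\theta\leq\theta_*$. Put
    \[
        \gamma:=\theta^{-2/3},\qquad D:=\theta^{5/6}.
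    \]
    Choose $0<\kappa\leq\theta/3$ with $4\kappa\operatorname{Lip}\lambda\leq\theta/3$. Then choose an integer $M$ so large that for $\nu:=M/D$
    \[
        1/\nu\leq\kappa,\qquad\theta^{-1/2}D^2/(M\kappa^2)\leq\theta/3.
    \]

    \emph{Step 1: measuring the step.}
    Let $w$ be a word of $M$ signs. An \emph{inner run} of $w$ is a maximal constant block other than the first and the last one.
    Let $\hat\tau$ be the length of the shortest inner run divided by $\nu$, and put $\hat\lambda(w):=\lambda(\hat\tau)$. If there is no inner run, put $\hat\tau:=\infty$ and $\hat\lambda(w):=0$.
    The values of $\hat\lambda$ lie in the finite set $\Lambda:=\{\lambda(i/\nu):i\in\N\}$, which contains $0$.
    Put $\mu_\tau:=\lambda(\lceil\nu\tau\rceil/\nu)\in\Lambda$. Then $|\mu_\tau-\lambda(\tau)|\leq\theta$.

    Let the \emph{signal} $\eps(u)$, $u\geq0$, be constant on the cells $[l\tau,(l+1)\tau)$, with independent fair signs on different cells.
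    Let $u_0<\ldots<u_{M-1}$ be \emph{ticks}, where $u_0$ is fixed and the gaps are i.i.d.\ exponential with rate $\nu$, independent of the signal.
    We claim that for all $\tau$ and $u_0$ the word $w:=\eps(u_0)\ldots\eps(u_{M-1})$ satisfies
    \begin{equation}\label{eq:estimate}
        \E|\hat\lambda(w)-\mu_\tau|\leq\theta.
    \end{equation}

    By Kolmogorov's maximal inequality, $|u_i-u_0-i/\nu|\leq\kappa$ for all $i$, except with probability at most $D^2/(M\kappa^2)$.
    Fix such ticks, and group them by the cells which contain them.
    A group of $g$ ticks satisfies $g/\nu\leq\tau+3\kappa$. If it is neither the first nor the last group, the two neighbouring ticks enclose its cell, and so $g/\nu\geq\tau-3\kappa$.
    An inner run is a union of such groups. Hence $\hat\tau\geq\tau-3\kappa$.

    If $\tau\geq5\theta$, this gives $\hat\lambda(w)=0=\mu_\tau$.
    If $\tau<5\theta$, there are at least $D/(6\theta)$ groups, and their signs are independent. Split them into consecutive triples. In each triple the middle sign differs from both others with probability $1/4$.
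    So some inner run is a single group, except with probability at most $(3/4)^{\lfloor\theta^{-1/6}/18\rfloor}$.
    When there is such a run, $|\hat\tau-\tau|\leq3\kappa$, and so $|\hat\lambda(w)-\mu_\tau|\leq4\kappa\operatorname{Lip}\lambda$.
    Since $0\leq\lambda\leq\theta^{-1/2}$, the choice of the parameters gives \eqref{eq:estimate}.

    \emph{Step 2: the generators.}
    Consider the unit vectors $f_\mu(z):=\sqrt\gamma\,e^{(-\gamma/2+i\mu)z}$ in $L^2(0,\infty)$.
    From $\ip{f_{\mu'}}{f_\mu}=\gamma/(\gamma-i(\mu-\mu'))$ we get
    \begin{equation}\label{eq:close}
        \norm{f_\mu-f_{\mu'}}\leq\sqrt2\,|\mu-\mu'|/\gamma.
    \end{equation}
    Let $\Ecal$ be the span of $f_{\pm\mu}$, $\mu\in\Lambda$.
    The differentiation $\partial\colon\Ecal\to\Ecal$ and the functional $\ell f:=f(0)$ satisfy $\partial+\partial^*=-\ell^*\ell$.
    For $\mu\in\Lambda$ put $a_\mu:=f_\mu\otimes f_{-\mu}\in\Ecal\otimes\Ecal$. Define
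    \begin{align*}
        \partial_+&:=\partial\otimes1,&\ell_+&:=\ell\otimes1,&J_{+,\mu}g&:=f_\mu\otimes g,\\
        \partial_-&:=1\otimes\partial,&\ell_-&:=1\otimes\ell,&J_{-,\mu}g&:=g\otimes f_{-\mu}.
    \end{align*}
    The maps $J_{j,\mu}\colon\Ecal\to\Ecal\otimes\Ecal$ are isometries, $\partial_j+\partial_j^*=-\ell_j^*\ell_j$, and
    \begin{equation}\label{eq:eigen}
        \partial_ja_\mu=(-\gamma/2+ij\mu)a_\mu,\qquad\ell_ja_\mu=\sqrt\gamma\,f_{-j\mu},\qquad J_{j,\mu}f_{-j\mu}=a_\mu.
    \end{equation}

    Let $\mathcal K$ be the Hilbert space with an orthonormal basis $|w\rangle$ indexed by the words of signs of lengths $1,\ldots,M$. Put
    \[
        \Rcal:=(\Ecal\otimes\Ecal)\oplus(\Ecal\otimes\mathcal K),\qquad G_j:=\partial_j\oplus(-\nu/2),
    \]
    and let $\pi$ be the projection onto $a_0$.
    The operators $L_{j,\alpha}$ are the following, where $s\in\{0,1\}$, $h\in\Ecal\otimes\Ecal$, $g\in\Ecal$, and $w_1$ is the first letter of $w$:
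    \begin{align*}
        L_{j,\varnothing}&\colon\ e_s\otimes h\mapsto e_s\otimes\ell_jh\otimes|j\rangle,\\
        L_{j,w}&\colon\ e_s\otimes g\otimes|w\rangle\mapsto\sqrt\nu\,e_s\otimes g\otimes|wj\rangle&&\text{for each $w$ of length less than $M$},\\
        L_{j,w}&\colon\ e_s\otimes g\otimes|w\rangle\mapsto\sqrt\nu\,e_s\otimes J_{w_1,\,s\hat\lambda(w)}\,g&&\text{for each $w$ of length $M$}.
    \end{align*}
    Each of them is zero on the orthogonal complement of the indicated vectors.
    All coefficients commute with $Q$, and $G_j+G_j^*+\sum_\alpha L_{j,\alpha}^*L_{j,\alpha}=0$.

    \emph{Step 3: the ideal evolution.}
    Fix $\mu\in\Lambda$. Define $A_j^\mu$ in the same way as $A_j$, with $\hat\lambda(w)$ replaced by $\mu$.
    Let $\rho$ be the projection onto the unit vector $c_0e_0+c_1e_1$, and let $\varrho_\mu$ be the projection onto $\sum_sc_se_s\otimes a_{s\mu}$.
    By \eqref{eq:close} and $\mu/\gamma\leq\theta^{1/6}$,
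    \begin{equation}\label{eq:initial}
        \norm{a_\mu-a_0}\leq C\theta^{1/6},\qquad\norm{\varrho_\mu-\rho\otimes\pi}_1\leq C\theta^{1/6}.
    \end{equation}
    For a fixed signal, let $\varrho(u)$ solve $\varrho'=A^\mu_{\eps(u)}\varrho$ with $\varrho(0)=\varrho_\mu$.

    Consider an auxiliary \emph{clock}, independent of the signal. It starts with a working period and alternates between working periods and pauses. A working period is exponential with rate $\gamma$. A pause consists of $M$ exponential intervals with rate $\nu$. All these times are independent.
    During a pause, let $w$ be the word of the values of the signal at the beginnings of those intervals of this pause which have already begun.
    Let $\Theta(u)$ be the integral of the signal over the working part of $[0,u]$.
    Then $\varrho(u)$ is the average, over the clock, of the projection onto
    \begin{equation}\label{eq:ideal}
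    \begin{aligned}
        &\textstyle\sum_sc_se^{is\mu\Theta(u)}\,e_s\otimes a_{s\mu}&&\text{if $u$ is in a working period},\\
        &\textstyle\sum_sc_se^{is\mu\Theta(u)}\,e_s\otimes f_{-w_1s\mu}\otimes|w\rangle&&\text{if $u$ is in a pause}.
    \end{aligned}
    \end{equation}
    This is the Dyson expansion of $\varrho(u)$ in the terms $L_{j,\alpha}xL_{j,\alpha}^*$, the usual quantum jump representation \cite{Davies}.
    Indeed, by \eqref{eq:eigen}, between jumps a vector of the first kind acquires the stated phase and its squared norm decays at rate $\gamma$. The only jump acting on it gives $\sqrt\gamma$ times a vector of the second kind.
    The squared norm of a vector of the second kind decays at rate $\nu$. The only jump acting on it has amplitude $\sqrt\nu$, and either extends the word or, by \eqref{eq:eigen}, restores a vector of the first kind.

    Pauses begin at rate at most $\gamma$ and have mean length $D$. So
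    \begin{equation}\label{eq:pause}
        \Pr\{u\text{ is in a pause}\}\leq\gamma D=\theta^{1/6}\quad\text{for all }u.
    \end{equation}

    \emph{Step 4: the true evolution.}
    Let $\tilde\varrho$ solve $\tilde\varrho'=A_{\eps(u)}\tilde\varrho$ with $\tilde\varrho(0)=\varrho_\mu$.
    The map $A_j-A_j^\mu$ vanishes on the projections onto the vectors \eqref{eq:ideal}, unless $w$ has length $M$. In that case the image has trace norm at most $3\nu|\hat\lambda(w)-\mu|/\gamma$, by \eqref{eq:close}.
    In each pause the word has length $M$ for a time which has mean $1/\nu$ and is independent of the word.
    Channels are contractions, so Duhamel's formula gives
    \begin{equation}\label{eq:duhamel}
        \norm{\tilde\varrho(t)-\varrho(t)}_1\leq\frac3\gamma\E_{\mathrm{clock}}\sum|\hat\lambda(w)-\mu|.
    \end{equation}
    The sum is over the complete words of the pauses which begin before $t$.

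    For a constant signal take $\mu=0$. Then the right-hand side of \eqref{eq:duhamel} is zero, and \eqref{eq:reg1} follows from \eqref{eq:ideal} and \eqref{eq:pause}.

    For \eqref{eq:reg2} take $\mu=\mu_\tau$ and the random signal of Step 1 with the values $\eps_n,\ldots,\eps_1$ on the first $n$ cells.
    On average at most $\gamma t$ pauses begin before $t$, at times independent of the signal. So \eqref{eq:estimate} and \eqref{eq:duhamel} give $\E\norm{\tilde\varrho(t)-\varrho(t)}_1\leq3t\theta$.
    Let $h_l\leq\tau$ be the time spent in pauses within the $l$-th cell. By independence and \eqref{eq:pause},
    \[
        \E|\tau\Sigma_n-\Theta(t)|^2=\E\sum_{l<n}h_l^2\leq\tau t\,\theta^{1/6}.
    \]
    Since $\lambda(\tau)\leq\tau^{-1/2}$ and $|\Theta(t)|\leq t$, we obtain
    \[
        \E|\lambda(\tau)\tau\Sigma_n-\mu\Theta(t)|\leq\sqrt t\,\theta^{1/12}+t\theta.
    \]
    Together with \eqref{eq:initial}, \eqref{eq:ideal} and \eqref{eq:pause}, these estimates prove \eqref{eq:reg2}.
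\end{proof}

We now take an infinite product of faster and faster registers, as in Blackwell's construction of a Markov chain with only instantaneous states \cite{Blackwell}.

\begin{proof}[Proof of Theorem~\ref{t:brown}]
    Let $k$ run over the integers with $\theta_k:=2^{-k}\leq\theta_*$.
    Let $\chi_k$ be the continuous function which vanishes outside $(\theta_k,4\theta_k)$, equals $1$ at $2\theta_k$, and is linear on the two intervals in between.
    Put $\lambda_k(\tau):=\chi_k(\tau)\tau^{-1/2}$. Then
    \begin{equation}\label{eq:unity}
        \sum_{k>m}\lambda_k(\tau)=\tau^{-1/2}\quad\text{for }\tau\leq\theta_m.
    \end{equation}
    Take $\Rcal_k$, $\pi_k$ and $A_{\pm,k}$ from Lemma~\ref{l:register} (Register) for $\theta_k$ and $\lambda_k$.
    Identify $\Hcal$ with $\Cx^2\otimes\bigotimes_k\Rcal_k$, where the infinite tensor product is taken along unit vectors representing the states $\pi_k$.
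    The coefficients of the generators commute with $Q$. So the generators with different $k$ commute with each other, and all of them commute with $U(\phi)$.

    Call $x\in\Tcal_1$ \emph{local} if $x=x_0\otimes\bigotimes_{k>m_0}\pi_k$ for some $m_0$. Local operators are dense in $\Tcal_1$.
    Fix a local $x$ with $\norm x_1\leq1$, and let $k>m_0$.
    Split $x$ into four blocks with respect to the qubit, and write each matrix unit of the qubit as a linear combination of pure states.
    This shows that \eqref{eq:reg1} and \eqref{eq:reg2} for the $k$-th register hold with $x$ in place of $\rho\otimes\pi$ and with a larger $C$.

    Denote
    \[
        W_n^k(t):=e^{A_{\eps_1,k}t/n}\ldots e^{A_{\eps_n,k}t/n},\qquad R_k(t):=e^{(A_{+,k}+A_{-,k})t/2}.
    \]
    For fixed $k$ the generators are bounded. So $W_n^k$ converges to $R_k$ almost surely in norm, uniformly on segments \cite[Corollary~2.3]{Komagorov}.
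    Since $\lambda_k(t/n)=0$ for large $n$, passing to the limit in \eqref{eq:reg2} gives
    \begin{equation}\label{eq:Rk}
        \norm{R_k(t)x-x}_1\leq C(1+t)\theta_k^{1/12}.
    \end{equation}
    The right-hand sides of \eqref{eq:reg1} and \eqref{eq:Rk} are summable in $k$. Hence the products
    \[
        T^\pm(t):=\prod_ke^{A_{\pm,k}t},\qquad R(t):=\prod_kR_k(t)
    \]
    converge strongly, uniformly on segments. So they are quantum dynamical semigroups commuting with $U(\phi)$, and $W_n(t)=\prod_kW_n^k(t)$.

    Let $m\geq m_0$, $0<t\leq b$ and $n\geq b/\theta_m$. Replace the commuting contractions $W_n^k(t)$, $k>m$, one at a time by $U(\lambda_k(\tau)\tau\Sigma_n)$. By \eqref{eq:reg2} and \eqref{eq:unity},
    \[
        \E\Bigl\lVert W_n(t)x-U\bigl(\sqrt{t/n}\,\Sigma_n\bigr)\prod_{k\leq m}W_n^k(t)x\Bigr\rVert_1\leq C(1+b)\sum_{k>m}\theta_k^{1/12}.
    \]
    Letting $n\to\infty$ and then $m\to\infty$, we obtain \eqref{eq:brown} on local operators, and hence on $\Tcal_1$.

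    The map $U(\phi)$ fixes the diagonal blocks with respect to $Q$ and multiplies the other two blocks by $e^{\pm i\phi}$.
    Since $\cos^n\sqrt{t/n}\to e^{-t/2}$ uniformly on segments, \eqref{Mean} holds with the quantum dynamical semigroup $S(t)=\E U(B_t)R(t)$.
    As shown in \S\ref{s:channels}, this implies \eqref{Tight}. Condition \eqref{Tail} holds since there are only two values.

    By \eqref{eq:brown} and the central limit theorem, $W_n(t)x$ converges in distribution to $U(B_t)R(t)x$.
    Finally, take a state $x$ with $Qx(1-Q)\neq0$. For small $t>0$ the same block of $R(t)x$ is non-zero. In the limit it is multiplied by $e^{iB_t}$, so the limit is not almost surely constant.
\end{proof}

\end{document}
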